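# A Short Proof of the Attractor Condition for Distributed Parameter Estimation and PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrade, Figueiredo, and Xavier obtained distributed algorithms for parameter estimation with faulty sensors and for *principal component analysis* (PCA) by showing that two maps have attractors. Their main theorem concerns a random map, a variant of *expectation-maximization* (EM), which they compare uniformly with an infinite-sample map. We give a short, self-contained proof that needs neither the infinite-sample map nor a uniform law of large numbers. It consists of a moment computation at the true parameter, the ordinary law of large numbers, and one mean value identity. The norm is explicit, and the conclusion holds almost surely for all large sample sizes. We also prove their PCA theorem in a few lines, with the exact range of step sizes.

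**Index Terms.** Banach-Picard Iteration, Attractors, Distributed EM, Distributed PCA, Fisher Information.

## I. Introduction

Many inference tasks over a network amount to finding a fixed point of a map that no single agent can evaluate. The *distributed Banach-Picard iteration* (DBPI) [2] finds such a point at a locally linear rate, provided that a condition on the Jacobian holds. In [1], this condition was verified for two problems, and the purpose of this paper is to simplify both verifications. We first describe the problems and the condition, and then compare our proofs with earlier ones.

### A. Problem Statement: Dimensionality Reduction

A total of $M$ points of $\mathbb R^d$ are divided among $N$ agents. Agent $n$ can form the sum $C_n$ of the outer products of its own points. The goal is to compute the $m$ leading eigenvectors of $C=\frac1M\sum_n C_n$, where $C\succ0$.

### B. Problem Statement: Estimation with Faulty Sensors

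Sensor $n$ knows a vector $h_n\in\mathbb R^d$ and records

$$y_n=z_nh_n^T\mu^\star+w_n. \tag{1}$$

Here $w_n$ is Gaussian noise, and the hidden label $z_n\in\{0,1\}$ vanishes when the sensor is faulty [3]. The goal is to estimate $\mu^\star$, with the noise variance and the fault probability also unknown.

### C. Contributions and Related Work

A fixed point $x^\star$ of a map $H$ is called an *attractor* if

$$\rho\big(\mathbf J_H(x^\star)\big)<1. \tag{2}$$

We prove the following, without using any result of [1].

1. Theorem 1 gives (2) for Sanger's PCA map. It contains [1, Theorem 1] and identifies all admissible step sizes.
2. Theorem 2 contains the main convergence result of [1], namely [1, Theorem 3], under the same hypothesis. It shows that the EM map has an invariant ball in which every fixed point satisfies (2).

The only earlier proof of the second result that we know is the one in [1]. It introduces an infinite-sample map, bounds the spectral radius of its Jacobian by quoting the missing information principle, and takes a norm from the proof of Ostrowski's theorem. It then shows that the sample map and its linearization converge uniformly to their infinite-sample versions. That step uses an appendix of derivative bounds, a uniform law of large numbers, and stochastic boundedness of inverse matrices. Comparison with an infinite-sample map is also the method of [4] and, more recently, of [5].

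Our proof omits this comparison. The sample map is governed by two averaged matrices, and it suffices that these stay within a *fixed* tolerance of two *constant* matrices on a small ball. The ordinary law of large numbers guarantees this, and both assertions of the theorem then follow from one matrix inequality. We never differentiate an expectation or use derivatives of order above two.

The individual tools are classical. The link between the rate of EM and missing information goes back to Dempster, Laird, and Rubin [6], and identity (6) below is that of Louis [7]. Peters and Walker [8] and Redner and Walker [9] proved large-sample contraction in an adapted norm for other mixtures, starting from a consistency theorem for the maximum likelihood estimate. We need no such theorem. Our norm is the one given by the complete-data information, which Wang [10] also uses to study EM near a given fixed point. Averaging a supremum over a small ball is a device of Wald [11], and the existence argument in Corollary 1 is in the spirit of Foutz [12]. Our contribution is to combine these tools into a direct proof.

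For PCA, [1] uses a matrix differential, a similarity transformation, and a case analysis of eigenvectors. We use instead the fact, built into Sanger's rule [13], that each column is updated without reference to later ones. Stability analysis of such rules by linearization is standard [14], and the case $m=1$ of our computation, including the step-size threshold, appears in [15]. The distributed algorithm is due to Gang, Raja, and Bajwa [16]; see also [17].

### D. Organization of the Paper

Section II recalls the DBPI. Section III treats PCA, and Section IV proves the main theorem. The Appendix, which is not needed for either proof, shows that the hypothesis of the main theorem is equivalent to $\mu^\star\neq0$.

### E. Notation

We write $\mathbf J_H$ for the Jacobian of $H$, $\rho$ for the spectral radius, and $\preceq$ for the positive semidefinite order. The operator $\mathcal U$ sets the entries below the diagonal of a square matrix to zero. The symbols $\nabla$ and $\nabla^2$ refer to the parameter $\theta$, and expectations are taken under the true distribution. Matrices carry the norm induced by the vector norm in use.

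## II. Review of Distributed Banach-Picard Iteration

Let $H=\frac1N\sum_nH_n$, where $H_n$ is known to node $n$ of a connected undirected graph. Stack the local iterates as $\mathbf x=(x_1,\dots,x_N)$, let $R(\mathbf x)=(H_n(x_n)-x_n)_{n=1}^N$, and let $W$ average neighboring blocks with Metropolis weights. The DBPI sets $\mathbf x^1=W\mathbf x^0+\alpha R(\mathbf x^0)$ and

$$\mathbf x^{k+2}=(I+W)\mathbf x^{k+1}-\tfrac12(I+W)\mathbf x^k+\alpha\big(R(\mathbf x^{k+1})-R(\mathbf x^k)\big).$$

For a suitable $\alpha>0$, it converges locally and linearly to consensus on an attractor of $H$ (see [2] and [1, Section II]). This explains the interest in (2), but none of our proofs depends on it.

## III. Distributed PCA

### A. Algorithm

Sanger's map with step size $\eta>0$ acts on $\mathbb R^{d\times m}$ by

$$H(X)=X+\eta S(X),\qquad S(X)=CX-X\,\mathcal U(X^TCX). \tag{3}$$

It is affine in $C$. Hence it is the average of the local maps obtained by replacing $C$ with $\frac NMC_n$, and the DBPI applies.

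### B. Convergence: Main Result

**Theorem 1.** *Let $C$ have eigenvalues $\lambda_1>\dots>\lambda_m>\lambda_{m+1}\ge\dots\ge\lambda_d>0$, with corresponding orthonormal eigenvectors $e_1,\dots,e_d$. Then $X^\star=[e_1\cdots e_m]$ is a fixed point of $H$, and it is an attractor if and only if $0<\eta<1/\lambda_1$.*

### C. Proof of Theorem 1

In terms of the columns $x_1,\dots,x_m$ of $X$, column $j$ of $S(X)$ is

$$S_j(X)=Cx_j-\sum_{k\le j}x_k\,(x_k^TCx_j).$$

It vanishes at $X^\star$ and depends only on $x_1,\dots,x_j$. Thus $\mathbf J_S(X^\star)$ is block triangular, with diagonal blocks

$$\frac{\partial S_j}{\partial x_j}(X^\star)=C-\lambda_jI-\sum_{k<j}\lambda_ke_ke_k^T-2\lambda_je_je_j^T .$$

Block $j$ multiplies $e_i$ by $-\lambda_j$ if $i<j$, by $-2\lambda_j$ if $i=j$, and by $\lambda_i-\lambda_j$ if $i>j$. So the spectrum of $\mathbf J_S(X^\star)$ lies in $[-2\lambda_1,0)$ and contains $-2\lambda_1$. Therefore $\rho(I+\eta\mathbf J_S(X^\star))<1$ exactly when $0<\eta<1/\lambda_1$. ∎

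## IV. Parameter Estimation with Noisy Measurements

### A. Roadmap

Subsections B to D set up the model and the maps of [1]. Subsection E computes the required moments (Lemma 1), states and proves the main theorem, and deduces that the distributed map has an attractor.

### B. Identically Distributed Observations

The parameter is $\theta=(\mu,p,v)\in\Theta=\mathbb R^d\times(0,1)\times(0,\infty)$, where $v$ stands for $\sigma^2$. Its true value is $\theta^\star$. As in [1], the triples $(y_n,h_n,z_n)$, $n\ge1$, are independent copies of $(y,h,z)$, where

$$y=z\,h^T\mu^\star+w,\qquad h\sim\mathcal N(0,I_d),\quad z\sim\mathrm{Bernoulli}(p^\star),\quad w\sim\mathcal N(0,v^\star),$$

and $h,z,w$ are independent.

For $j\in\{0,1\}$, let $s_j=y-j\,h^T\mu$ be the residual under label $j$. Given $h$, the log-likelihoods of $(y,j)$ and of $y$ are, respectively,

$$\ell_j=j\log p+(1-j)\log(1-p)-\tfrac12\log(2\pi v)-\frac{s_j^2}{2v},\qquad \phi=\log\big(e^{\ell_0}+e^{\ell_1}\big).$$

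The *responsibility* $r=e^{\ell_1-\phi}\in(0,1)$ is the posterior probability of label 1 under $\theta$. All of these are functions of $(y,h,\theta)$, smooth in $\theta$. We put $L_N(\theta)=\frac1N\sum_n\phi(y_n,h_n,\theta)$.

### C. Derivatives of $\phi$ and the Centralized Algorithm

Direct differentiation gives

$$u_j:=\nabla\ell_j=\Big(\frac{j\,s_jh}{v},\ \frac{j-p}{p(1-p)},\ \frac{s_j^2-v}{2v^2}\Big), \tag{4}$$

$$-\nabla^2\ell_j=\begin{bmatrix} j\,hh^T/v&0&j\,s_jh/v^2\\[2pt] 0&\dfrac{(j-p)^2}{p^2(1-p)^2}&0\\[2pt] j\,s_jh^T/v^2&0&\dfrac{s_j^2}{v^3}-\dfrac1{2v^2}\end{bmatrix}. \tag{5}$$

Differentiating $e^\phi=e^{\ell_0}+e^{\ell_1}$ once and twice, and dividing by $e^\phi$, we get

$$\begin{aligned}\nabla\phi&=r\,u_1+(1-r)\,u_0,\\ \nabla^2\phi+\nabla\phi\,\nabla\phi^T&=r\,(\nabla^2\ell_1+u_1u_1^T)+(1-r)\,(\nabla^2\ell_0+u_0u_0^T).\end{aligned} \tag{6}$$

With $r_n=r(y_n,h_n,\theta)$, define

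$$G_n(\theta)=\big(r_nh_nh_n^T,\ r_ny_nh_n,\ r_n,\ r_n(y_n-h_n^T\mu)^2+(1-r_n)y_n^2\big),$$

$$g_2=\frac1N\sum_nG_n,\qquad g_1(\Gamma,\psi,\bar r,\gamma)=(\Gamma^{-1}\psi,\bar r,\gamma).$$

The EM variant of [1] iterates $T_N=g_1\circ g_2$. This map is defined on all of $\Theta$ once $h_1,\dots,h_N$ span $\mathbb R^d$, which holds almost surely for $N\ge d$.

If $g_2(\theta)=(\Gamma,\psi,\bar r,\gamma)$, then (4) and (6) give $\nabla L_N(\theta)=\big(\frac{\psi-\Gamma\mu}{v},\frac{\bar r-p}{p(1-p)},\frac{\gamma-v}{2v^2}\big)$. Hence, as observed in [1],

$$T_N(\theta)=\theta+A_N(\theta)^{-1}\nabla L_N(\theta), \tag{7}$$

where

$$A_N(\theta)=\frac1N\sum_na(y_n,h_n,\theta),\qquad a=\operatorname{diag}\Big(\frac{r\,hh^T}{v},\frac1{p(1-p)},\frac1{2v^2}\Big).$$

Following [1], we also set

$$T_N'(\theta)=I+A_N(\theta)^{-1}\nabla^2L_N(\theta). \tag{8}$$

By (7), the fixed points of $T_N$ are the zeros of $\nabla L_N$. At such points, the product rule gives $\mathbf J_{T_N}=T_N'$.

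### D. Distributed Algorithm

Sensor $n$ can evaluate $H_n=G_n\circ g_1$. The distributed algorithm of [1] is the DBPI for the average of these maps, which is $H=g_2\circ g_1$.

### E. Convergence Analysis

The two constant matrices in the argument are the Fisher information and its complete-data counterpart:

$$F=\mathbb E\big[\nabla\phi\,\nabla\phi^T\big]\Big|_{\theta=\theta^\star},\qquad A=\operatorname{diag}\Big(\frac{p^\star}{v^\star}I_d,\ \frac1{p^\star(1-p^\star)},\ \frac1{2(v^\star)^2}\Big).$$

**Lemma 1.**

*a) For $\theta$ in a compact subset of $\Theta$, the entries of $a$, $\nabla\phi$, $\nabla\phi\,\nabla\phi^T$, and $\nabla^2\phi$ are bounded in absolute value by one integrable function of $(y,h)$.*

*b) At $\theta=\theta^\star$, we have $\mathbb E[\nabla\phi]=0$, $\mathbb E[\nabla^2\phi]=-F$, and $\mathbb E[a]=A$. Moreover, $F\preceq A$.*

*Proof.* a) The entries of (4) and (5) are polynomials in $(y,h)$ of degree at most two, with coefficients continuous in $\theta$. By (6) and $0<r<1$, a constant multiple of $(1+y^2+h^Th)^2$ is a common bound. It is integrable because $h$ and $w$ are Gaussian.

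b) At $\theta=\theta^\star$, the residual under the true label is $s_z=w$. It is independent of $(z,h)$, and its first four moments are $0$, $v^\star$, $0$, $3(v^\star)^2$. Also, $\mathbb E[z\,hh^T]=p^\star I_d$, and $z$ has mean $p^\star$ and variance $p^\star(1-p^\star)$. Substituting in (4) and (5),

$$\mathbb E[u_z]=0,\qquad \mathbb E[u_zu_z^T]=A=-\mathbb E[\nabla^2\ell_z].$$

Since $r=\mathbb P(z=1\mid y,h)$, the right sides of (6) are the conditional expectations of $u_z$ and of $\nabla^2\ell_z+u_zu_z^T$ given $(y,h)$. Both therefore have mean zero, which proves the first two equalities. The third follows from $\mathbb E[r\,hh^T]=\mathbb E[z\,hh^T]$. Finally, for every $x\in\mathbb R^{d+2}$, Jensen's inequality gives

$$x^TFx=\mathbb E\Big[\big(\mathbb E[x^Tu_z\mid y,h]\big)^2\Big]\le\mathbb E\big[(x^Tu_z)^2\big]=x^TAx.\qquad ∎$$

From now on, let

$$\|x\|=(x^TAx)^{1/2},\qquad \mathcal B_\delta=\{\theta:\|\theta-\theta^\star\|\le\delta\}.$$

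**Theorem 2.** *Assume that $F$ is non-singular. There exist non-random $\delta>0$ and $q<1$ such that $\mathcal B_\delta\subset\Theta$ and, almost surely, for all sufficiently large $N$,*

$$\sup_{\theta\in\mathcal B_\delta}\|T_N(\theta)-\theta^\star\|\le\delta\qquad\text{and}\qquad\sup_{\theta\in\mathcal B_\delta}\|T_N'(\theta)\|\le q. \tag{9}$$

*In particular, as $N\to\infty$,*

$$\mathbb P\Big(\sup_{\theta\in\mathcal B_\delta}\|T_N(\theta)-\theta^\star\|\le\delta\Big)\to1\qquad\text{and}\qquad\mathbb P\Big(\sup_{\theta\in\mathcal B_\delta}\|T_N'(\theta)\|<1\Big)\to1 .$$

The last display is [1, Theorem 3], where $F$ is likewise assumed non-singular. The first inequality in (9) says that $T_N$ maps the ball into itself, and the second makes every fixed point in the ball an attractor. All suprema here and below are measurable, since by continuity they may be taken over a countable dense set.

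#### Proof of Theorem 2

*Step 1: the tolerance.* By Lemma 1, $0\prec F\preceq A$. So the symmetric matrix $A^{-1/2}FA^{-1/2}$ has its eigenvalues in $(0,1]$. Denote the smallest by $4\epsilon$. The induced norm of a matrix $P$ is the spectral norm of $A^{1/2}PA^{-1/2}$, and therefore

$$\|I-A^{-1}F\|=1-4\epsilon. \tag{10}$$

Normalize the sample averages by setting

$$b_N=A^{-1}\nabla L_N,\qquad K_N=A^{-1}\nabla^2L_N,\qquad D_N=A^{-1}A_N.$$

Then $K_N$ is the Jacobian of $b_N$, and (7) and (8) become

$$T_N(\theta)=\theta+D_N(\theta)^{-1}b_N(\theta),\qquad T_N'=D_N^{-1}(D_N+K_N). \tag{11}$$

*Step 2: the radius.* For a single observation, define

$$\omega_\delta(y,h)=\sup_{\theta\in\mathcal B_\delta}\Big(\big\|A^{-1}\big(a(\theta)-a(\theta^\star)\big)\big\|+\big\|A^{-1}\big(\nabla^2\phi(\theta)-\nabla^2\phi(\theta^\star)\big)\big\|\Big).$$

By continuity, $\omega_\delta\to0$ pointwise as $\delta\to0$. By Lemma 1a) and dominated convergence, we can fix $\delta>0$ with $\mathcal B_\delta\subset\Theta$ and $\mathbb E[\omega_\delta]<\epsilon$. For every $\theta\in\mathcal B_\delta$, the triangle inequality gives

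$$\|D_N(\theta)-I\|+\|K_N(\theta)+A^{-1}F\|\le\frac1N\sum_n\omega_\delta(y_n,h_n)+\|D_N(\theta^\star)-I\|+\|K_N(\theta^\star)+A^{-1}F\|.$$

The right side does not involve $\theta$. By the strong law of large numbers and Lemma 1b), it tends almost surely to $\mathbb E[\omega_\delta]<\epsilon$, and likewise $b_N(\theta^\star)\to0$. Combining this with (10), we obtain, almost surely, for all large $N$ and all $\theta\in\mathcal B_\delta$,

$$\|D_N(\theta)-I\|\le\epsilon,\qquad\|I+K_N(\theta)\|\le1-3\epsilon,\qquad\|b_N(\theta^\star)\|\le\epsilon\delta. \tag{12}$$

*Step 3: the two bounds.* The rest is deterministic. For $\theta,\xi\in\mathcal B_\delta$, (12) implies

$$\|D_N(\theta)^{-1}\|\le\frac1{1-\epsilon},\qquad\|D_N(\theta)+K_N(\xi)\|\le1-2\epsilon. \tag{13}$$

Taking $\xi=\theta$ and using (11), we get $\|T_N'(\theta)\|\le q:=\frac{1-2\epsilon}{1-\epsilon}<1$.

Next, by (11) and the fundamental theorem of calculus,

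$$D_N(\theta)\big(T_N(\theta)-\xi\big)=b_N(\xi)+\int_0^1\Big[D_N(\theta)+K_N\big(\xi+t(\theta-\xi)\big)\Big](\theta-\xi)\,dt .$$

The ball is convex, so (13) applies under the integral and yields

$$\|T_N(\theta)-\xi\|\le\frac{\|b_N(\xi)\|+(1-2\epsilon)\|\theta-\xi\|}{1-\epsilon}. \tag{14}$$

For $\xi=\theta^\star$, the right side is at most $\frac{\epsilon\delta+(1-2\epsilon)\delta}{1-\epsilon}=\delta$. This proves (9). The probability that (9) holds at $N$ is at least the probability that it holds from $N$ onwards, and the latter tends to 1. ∎

The same estimates supply the attractor required by the DBPI. They also give uniqueness, which the appeal to Brouwer's theorem in [1] does not.

**Corollary 1.** *In the setting of Theorem 2, the following hold almost surely for all large $N$.*

*a) $T_N$ has exactly one fixed point $\theta_N$ in $\mathcal B_\delta$, and $\|T_N(\theta)-\theta_N\|\le q\|\theta-\theta_N\|$ for all $\theta\in\mathcal B_\delta$.*

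*b) $\theta_N$ is an attractor of $T_N$, and $g_2(\theta_N)$ is an attractor of $H=g_2\circ g_1$.*

*Proof.* a) By (12), the map $\theta\mapsto\theta+b_N(\theta)$ is $(1-3\epsilon)$-Lipschitz on $\mathcal B_\delta$ and moves the center by at most $\epsilon\delta$. It is thus a contraction of $\mathcal B_\delta$ into itself. By Banach's theorem, $b_N$ has exactly one zero $\theta_N$ in the ball. Now take $\xi=\theta_N$ in (14).

b) We have $\rho(\mathbf J_{T_N}(\theta_N))\le\|T_N'(\theta_N)\|\le q$. The point $x=g_2(\theta_N)$ satisfies $g_1(x)=\theta_N$, so $H(x)=x$. By the chain rule, $\mathbf J_H(x)$ and $\mathbf J_{T_N}(\theta_N)$ are the products of $\mathbf J_{g_1}(x)$ and $\mathbf J_{g_2}(\theta_N)$ in the two possible orders. Hence they have the same non-zero eigenvalues. ∎

## V. Conclusion

Both attractor theorems of [1] have short direct proofs. For the EM map, moments at the true parameter and the ordinary law of large numbers give the three inequalities (12). The invariant ball, the Jacobian bound, and the unique attractor are deterministic consequences of them. For Sanger's map, ordering the variables by columns makes the Jacobian block triangular and exposes its whole spectrum.

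## Appendix: The Fisher Information Condition

**Proposition 1.** *The matrix $F$ is non-singular if and only if $\mu^\star\ne0$. If $\mu^\star=0$, then $\|T_N'(\theta^\star)\|\ge1$ in every induced norm, so the hypothesis of Theorem 2 cannot be dropped.*

*Proof.* All functions are evaluated at $\theta^\star$. Let $\mu^\star\neq0$, and suppose that $x=(x_\mu,x_p,x_v)$ satisfies $x^TFx=0$. The function $x^T\nabla\phi$ is continuous in $(y,h)$, and $(y,h)$ has a positive density, so this function vanishes everywhere. By (6),

$$e^{\ell_1-\ell_0}\,x^Tu_1+x^Tu_0=0 .$$

Fix $h$ with $h^T\mu^\star\ne0$. Then $\ell_1-\ell_0$ is a non-constant affine function of $y$, while $x^Tu_0$ and $x^Tu_1$ are polynomials in $y$. Let $y$ tend to infinity in the direction in which the exponential decays. We find that $x^Tu_0\to0$, so $x^Tu_0$ is the zero polynomial, and then so is $x^Tu_1$. By (4),

$$x^Tu_0=-\frac{x_p}{1-p^\star}+x_v\frac{y^2-v^\star}{2(v^\star)^2},$$

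which forces $x_v=x_p=0$. Then $x^Tu_1=(y-h^T\mu^\star)\,h^Tx_\mu/v^\star$ forces $h^Tx_\mu=0$. This holds for every $h$ outside a hyperplane, so $x=0$.

If $\mu^\star=0$, then $\phi(y,h,(0,p,v))$ does not depend on $p$, so $\partial_p\phi=\partial_p^2\phi=0$. In particular, $F$ is singular. Moreover, $T_N'$ is similar to the symmetric matrix $I+A_N^{-1/2}(\nabla^2L_N)A_N^{-1/2}$. Since $A_N$ is block diagonal, the diagonal entry of this matrix indexed by $p$ equals 1. Hence $T_N'$ has a real eigenvalue that is at least 1. ∎
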